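# Score-Based versus Predictor-Rejector Abstention: A Quadratic Gap in Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the score-based and predictor-rejector formulations of multi-class learning with abstention, allowing each its best surrogate loss. Suppose that the Bayes rule consists of a linear predictor with margin $\gamma_h$ and a linear rejector with margin $\gamma_r$, and that a linear model is trained with weight decay. We prove that the sample complexity is $\Theta(\gamma_h^{-2}+\gamma_r^{-2})$ in the predictor-rejector formulation and $\Theta(\gamma_h^{-2}\gamma_r^{-2})$ in the score-based one, although both have zero approximation error. The lower bound covers every shift-invariant loss, convex or not. For equal margins, it holds even if the loss and the weight decay are chosen in hindsight. We also determine how much richer scoring functions can add: the largest score-based margin over all feature maps is $\Theta(\gamma_r\min\{1,\gamma_h\log^2(1/\gamma_r)\})$.

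## 1. Introduction

A system that screens medical images or answers factual questions is safer if it can decline the inputs it is likely to get wrong. The designer of such a system must decide how the option to decline is encoded in its output. That decision usually precedes the choice of a training loss.

Several encodings are in use. *Confidence-based methods* threshold the scores of a classifier (Chow, 1970; Bartlett and Wegkamp, 2008). The *predictor-rejector formulation* learns a separate function whose sign determines abstention (Cortes et al., 2016). The *score-based formulation* adds one score and abstains when it is the largest (Mozannar and Sontag, 2020; Cao et al., 2022; Mao et al., 2024b).

Mao, Mohri and Zhong (2024a) argue for the predictor-rejector formulation through an example. Its Bayes rule is a linear predictor-rejector pair but is not a linear score-based rule. However, once the scores may be rescaled, score-based rules come arbitrarily close to the Bayes error. Other known shortcomings of the score-based formulation concern particular surrogate losses and can be addressed by changing the loss. This leaves a basic question: *does the formulation itself affect how much data is needed, when each formulation may use its best surrogate loss?*

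We show that it does, and we determine by how much. The predictor-rejector formulation pays the sum of the costs of learning the predictor and the rejector, while the score-based formulation pays their product. To our knowledge, this is the first separation between the two in sample complexity. Appendix A discusses earlier work.

Section 3 explains why approximation error does not separate the formulations in this direction. Section 4.1 gives the negative result for score-based losses and a matching positive result. Section 4.2 treats predictor-rejector losses, and Section 4.3 considers arbitrary feature maps. Our contributions are:

- A lower bound of $\Omega(\gamma_h^{-2}\gamma_r^{-2})$ examples for score-based surrogate losses with weight decay, and a loss that attains it.
- For equal margins $\gamma$, one distribution on which all these losses fail simultaneously until the sample size is of order $\gamma^{-4}$.
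- A predictor-rejector loss that needs only $O(\gamma_h^{-2}+\gamma_r^{-2})$ examples with the same model and penalty, which is optimal.
- The optimal score-based margin over all feature maps, up to constant factors.

## 2. Preliminaries

The input space $\mathcal X$ is the unit ball of $\ell_2$, and the label set is $\mathcal Y=\{1,\dots,n\}$ with $n\ge2$. A wrong prediction costs $1$ and an abstention costs $c$, where $0<c<1-1/n$. For larger $c$, abstention is never needed. We write $\mathcal E^*$ for the Bayes error under these costs.

Unless stated otherwise, constants depend only on $n$ and $c$. The symbol $|\cdot|$ denotes the Euclidean norm and $\|\cdot\|$ the Frobenius norm.

**The two formulations.** In both, a linear map $U$ produces a vector $u=Ux\in\mathbb R^{n+1}$.

- The predictor-rejector rule abstains if $u_{n+1}\le0$.
- The score-based rule abstains if $u_{n+1}\ge\max_{y\in\mathcal Y}u_y$.

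Otherwise, both predict $\operatorname{argmax}_{y\in\mathcal Y}u_y$, with the same fixed tie-breaking. We denote their expected costs by $\mathcal E_{\rm pr}(U)$ and $\mathcal E_{\rm sc}(U)$.

**Margins.** Let $W:\ell_2\to\mathbb R^n$ be linear and $v\in\ell_2$, with $\|W\|\le1$ and $|v|\le1$. For $\gamma_h,\gamma_r\in(0,1/2]$, the pair $(W,v)$ *has margins at $x$* if two conditions hold:

- $|v\cdot x|\ge\gamma_r$;
- if $v\cdot x>0$, the largest entry of $Wx$ exceeds all the others by at least $\gamma_h$.

Let $\mathcal P(\gamma_h,\gamma_r)$ be the set of distributions for which some such pair is Bayes-optimal as a predictor-rejector rule and has margins almost surely.

**Learners.** Given $m$ independent examples, a *surrogate learner* returns a minimizer $\widehat U$ of

$$
\frac1m\sum_{i=1}^m \mathsf L(Ux_i,y_i)+\lambda\|U\|^2. \tag{1}
$$

Here $\lambda>0$, and $\mathsf L$ is any non-negative function. Both may depend on $m$, $n$, $c$ and the margins. The learner is called predictor-rejector or score-based according to the rule used to read its output.

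The score-based rule ignores a common shift of the scores. We remove this redundancy by requiring a score-based learner to minimize over maps with values in $V$, where $V$ is either of

$$
V_0=\Big\{u:\sum_{y=1}^{n+1}u_y=0\Big\},\qquad V_1=\Big\{u:\sum_{y=1}^{n}u_y=0\Big\}.
$$

The second is the constraint used in the example of Mao et al. (2024a). The first holds automatically for minimizers of (1) when the loss is shift-invariant. Thus every loss computed from a softmax or from score differences is covered.

## 3. Approximation error of score-based rules

**Proposition 1 (No gap in approximation error).** *Let $(W,v)$ be a pair with $\Pr(v\cdot x=0)=0$, and let $U_\nu x=(Wx,-\nu\,v\cdot x)$. Then $\mathcal E_{\rm sc}(U_\nu)\to\mathcal E_{\rm pr}(W,v)$ as $\nu\to\infty$.*

*Proof.* The two rules agree at $x$ once $\nu|v\cdot x|>|Wx|$. The claim follows by bounded convergence. ∎

This is essentially the observation of Daniely et al. (2012) that multi-class linear classifiers approximate trees of halfspaces. It applies to the example of Mao et al. (2024a) as soon as their weight vectors are no longer required to have unit length.

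The rescaling has a cost. For unit margins, the class scores can be as large as $1/\gamma_h$. The rejection score must dominate them even at distance $\gamma_r$ from the rejection boundary, which takes a norm of order $1/(\gamma_h\gamma_r)$. A large norm alone does not imply a large sample complexity, since a well-designed loss might find the right direction long before it secures a margin. We show next that no loss does.

## 4. Surrogate losses in the two formulations

### 4.1 Score-based surrogate losses

**Theorem 2 (Negative result for score-based surrogates).** *There are constants $\kappa>0$ and $m_0$ such that the following hold for all $\gamma_h,\gamma_r\le\kappa$.*

*(a) If $m\le\kappa\,\gamma_h^{-2}\gamma_r^{-2}$, then for every score-based learner there is a distribution in $\mathcal P(\gamma_h,\gamma_r)$ with*

$$\mathbb E\,\mathcal E_{\rm sc}(\widehat U)-\mathcal E^*\ge\kappa .$$

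*(b) There is one distribution in $\mathcal P(\gamma_h,\gamma_r)$ with the following property. Suppose that*

$$m_0\le m\le\kappa\,\gamma_r^{-2}\max\{\gamma_h,\gamma_r\}^{-2}.$$

*Then, with probability at least $0.98$ over the sample, every minimizer of (1) over maps into $V$, for every $\mathsf L$ and every $\lambda$, satisfies $\mathcal E_{\rm sc}(\widehat U)-\mathcal E^*\ge\kappa$.*

When $\gamma_r\le\gamma_h$, the two parts have the same threshold. Part (b) then shows that tuning the loss or the weight decay cannot help, even with unlimited validation data.

The proof (Appendix D.1) uses two distributions whose Bayes rejectors read different features. In each, the correct feature is more expensive under the penalty than the other one. The evidence in its favor lies in a second-order pattern at scale $\gamma_h$.

Every example also has a coordinate of its own, which the learner can use to memorize it. Minimizing over these coordinates replaces an arbitrary loss by one whose curvature is bounded above. Global optimality then bounds the curvature from below at the fitted scores.

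Write $A$ for the predictor's weights and $\Delta$ for the change in scores produced by the correct rejection feature. The evidence is worth about $m\gamma_h^2\|A\|^2$, while the extra penalty is of order $|\Delta|^2/\gamma_r^2$. The score-based rule forces $\|A\|=O(|\Delta|)$, so the penalty prevails until $m$ is of order $\gamma_h^{-2}\gamma_r^{-2}$.

To match this bound, let $\Phi(t)=\min\{1,\max\{0,1-t\}\}$. For $h\in\mathbb R^n$ and $r\in\mathbb R$, define

$$
\mathsf L_{\rm pr}(h,r,y)=\Phi\Big(h_y-\max_{y'\ne y}h_{y'}\Big)\Phi(-r)+c\,\Phi(r). \tag{2}
$$

This belongs to the single-stage family of Mao et al. (2024a), with a bounded auxiliary function. Its score-based counterpart is the shift-invariant loss

$$\mathsf L_{\rm sc}(u,y)=\mathsf L_{\rm pr}\Big((u_1,\dots,u_n),\ \max_{y'\in\mathcal Y}u_{y'}-u_{n+1},\ y\Big).$$

**Theorem 3 (Learning guarantee for a score-based surrogate).** *Let $B=\sqrt5/(\gamma_h\gamma_r)$ and $\lambda=B^{-1}\sqrt{40(n+1)/m}$. For every distribution in $\mathcal P(\gamma_h,\gamma_r)$, the score-based learner with loss $\mathsf L_{\rm sc}$ and $V=V_0$ satisfies*

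$$\mathbb E\,\mathcal E_{\rm sc}(\widehat U)-\mathcal E^*\le13B\sqrt{(n+1)/m}.$$

### 4.2 Predictor-rejector surrogate losses

A predictor-rejector rule never compares the rejector with the class scores, so the two can be scaled independently.

**Theorem 4 (Learning guarantee for a predictor-rejector surrogate).** *Let $B=(\gamma_h^{-2}+\gamma_r^{-2})^{1/2}$ and $\lambda=B^{-1}\sqrt{40(n+1)/m}$. For every distribution in $\mathcal P(\gamma_h,\gamma_r)$, the predictor-rejector learner with loss $\mathsf L_{\rm pr}$ satisfies*

$$\mathbb E\,\mathcal E_{\rm pr}(\widehat U)-\mathcal E^*\le13B\sqrt{(n+1)/m}.$$

Theorems 3 and 4 follow from a standard margin argument (Appendix D.2). Lemma 8 in Appendix C shows that every algorithm needs $\Omega(\gamma_h^{-2}+\gamma_r^{-2})$ examples. Together with Theorem 2, these results give the following.

**Corollary 5 (Sample complexity of the two formulations).** *Fix a sufficiently small $\epsilon>0$. Let $m_{\rm pr}$ and $m_{\rm sc}$ be the smallest sample sizes at which some learner of the respective kind has expected excess error at most $\epsilon$ throughout $\mathcal P(\gamma_h,\gamma_r)$. For $\gamma_h,\gamma_r\le\kappa$,*

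$$
m_{\rm pr}=\Theta\big(\gamma_h^{-2}+\gamma_r^{-2}\big),\qquad m_{\rm sc}=\Theta\big(\gamma_h^{-2}\gamma_r^{-2}\big),
$$

*with constants depending on $n$, $c$ and $\epsilon$. For equal margins, $m_{\rm sc}=\Theta(m_{\rm pr}^2)$.*

Appendix B discusses the scope of this result.

### 4.3 More complex scoring functions

Mao et al. (2024a) note that the score-based formulation can recover a predictor-rejector rule by using more complex scores. We quantify this for arbitrary kernels.

Let $\phi$ map $\mathcal X$ into the unit ball of a Hilbert space. Say that $\phi$ *achieves margin $\mu$* if, for every pair $(W,v)$, there is a linear map $U$ with $\|U\|\le1$ and the following property. At each $x$ where the pair has margins, the entry of $U\phi(x)$ indexed by the pair's decision exceeds every other entry by at least $\mu$. Abstention has index $n+1$.

Let $\Gamma(\gamma_h,\gamma_r)$ be the supremum of $\mu$ over all $\phi$.

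**Theorem 6 (Optimal score-based margin).** *For $\gamma_h,\gamma_r\le1/72$,*

$$
\Gamma(\gamma_h,\gamma_r)=\Theta\Big(\gamma_r\min\Big\{1,\ \gamma_h\log^2\frac1{\gamma_r}\Big\}\Big).
$$

The best feature map therefore improves on the rescaling of Section 3, but by at most a squared logarithm. The proof (Appendix D.3) averages the scores into polynomials with bounded coefficients. Near the rejection boundary, each class score must stay within $O(\gamma_r)$ of the rejection score on the whole region where that class wins. Markov's inequality then limits how quickly two class scores can separate. Chebyshev polynomials attain the limit.

## 5. Conclusion

For linear models trained with weight decay, the way abstention is encoded determines whether the costs of the predictor and the rejector add or multiply. No choice of score-based surrogate loss removes the difference, and no feature map removes more than a polylogarithmic part of the underlying loss of margin. This gives a statistical justification for the predictor-rejector formulation. It remains open whether the sample complexity lower bound, like the margin bound, extends to all kernels.

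## References

- R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
- P. L. Bartlett and M. H. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.
- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
- M. Bun, N. S. Mande, and J. Thaler. Sign-rank can increase under intersection. *ICALP*, 2019.
- Y. Cao, T. Cai, L. Feng, L. Gu, J. Gu, B. An, G. Niu, and M. Sugiyama. Generalizing consistent multi-class classification with rejection to be compatible with arbitrary losses. *NeurIPS*, 2022.
- M.-A. Charusaie, H. Mozannar, D. Sontag, and S. Samadi. Sample efficient learning of predictors that complement humans. *ICML*, 2022.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.
- C. Cortes, G. DeSalvo, and M. Mohri. Learning with rejection. *ALT*, 2016.
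- A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.
- A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. *NIPS*, 2012.
- Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.
- A. Mao, M. Mohri, and Y. Zhong. Predictor-rejector multi-class abstention: Theoretical analysis and algorithms. *ALT*, 2024a. arXiv:2310.14772.
- A. Mao, M. Mohri, and Y. Zhong. Theoretically grounded loss functions and algorithms for score-based multi-class abstention. *AISTATS*, 2024b.
- Y. Montreuil, A. Carlier, L. X. Ng, and W. T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.
- H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
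- H. Mozannar, H. Lang, D. Wei, P. Sattigeri, S. Das, and D. Sontag. Who should predict? Exact algorithms for learning to defer to humans. *AISTATS*, 2023.
- H. Narasimhan, W. Jitkrittum, A. K. Menon, A. S. Rawat, and S. Kumar. Post-hoc estimators for learning to defer to an expert. *NeurIPS*, 2022.
- A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- T. J. Rivlin. *Chebyshev Polynomials*. Second edition, Wiley, 1990.
- S. Sagawa, A. Raghunathan, P. W. Koh, and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.
- S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.
- L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*, 2022.

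## Appendix A. Related work

Cortes et al. (2016) introduced the predictor-rejector formulation, separated it from confidence thresholding, and proved Rademacher complexity bounds for it. Theorem 4 is a guarantee of that kind. The closest comparison to ours is that of Mao et al. (2024a), which concerns exact representation.

For particular score-based losses, Narasimhan et al. (2022) identified underfitting, and Mozannar et al. (2023) proved a failure of realizable consistency. Montreuil et al. (2026) study alternatives to augmented-action surrogates with several experts. Charusaie et al. (2022) quantify a different gap, between joint and staged training.

Daniely et al. (2012) compared multi-class linear classifiers with trees of halfspaces. Measured by dimension, the two have similar estimation errors, and the former approximate the latter. Our results show that the comparison changes when complexity is measured by margins. That flattening a sequence of decisions can require large weights goes back to work on decision lists (Beigel, 1994).

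In the other direction, the rejection region of a linear score-based rule is an intersection of halfspaces. Representing such regions by one halfspace can require quasi-polynomially many features (Bun et al., 2019). We therefore make no claim that one formulation is preferable on all problems.

Lower bounds for whole families of learners include those of Ng (2004), for rotationally invariant algorithms, and Daniely et al. (2014), for kernel methods with convex losses. Neither yields Theorem 2: both of our learners are rotationally invariant, and our losses need not be convex.

Several tools in our proofs come from earlier work.

- Giving each example its own coordinate is a device of Freund and Schapire (1999).
- Sagawa et al. (2020) studied the competition between memorization and costly features.
- Zhou et al. (2022) connected high-dimensional fitting with Moreau envelopes.
- Daniely et al. (2014) used symmetrization to reduce kernel lower bounds to polynomial inequalities.
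- The feature map in Appendix D.3 is due to Shalev-Shwartz et al. (2011).

## Appendix B. Remarks on the main results

**Remark 1 (The common weight decay matters).** Let $(\widehat W,\widehat v)$ be the minimizer in Theorem 4. The scores $(\widehat W,-\nu\widehat v)$ minimize (1) for the loss $\mathsf L_{\rm pr}((u_1,\dots,u_n),-u_{n+1}/\nu,y)$, provided that the weight decay on the last row is divided by $\nu^2$.

Comparison with $U=0$ gives $\|\widehat W\|\le\sqrt{2/\lambda}$. The two rules can therefore disagree only where $|\widehat v\cdot x|\le\zeta:=\sqrt{2/\lambda}/\nu$. At such points, $\mathsf L_{\rm pr}+\zeta$ bounds the cost of either decision. The proof of Theorem 4 then gives the same guarantee, plus $\zeta$, for the score-based rule. Thus the gap can be removed by sufficiently unequal weight decay, through a procedure that amounts to predictor-rejector training.

**Remark 2 (Scope).** The results are statistical. The losses in Theorems 3 and 4 are non-convex, and we do not claim that they can be minimized efficiently. Theorem 2 concerns global minimizers of (1). It does not address early stopping, hard norm constraints, or losses that exploit a common shift of unconstrained scores.

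## Appendix C. Auxiliary lemmas

**Lemma 7.** *Let $\mathsf L(\cdot,y):\mathbb R^{n+1}\to[0,2]$ be $5$-Lipschitz for each $y$, and write $\mathcal E_{\mathsf L}$ for its expected value. Let $\|U^*\|\le B$ and $\lambda=B^{-1}\sqrt{40(n+1)/m}$. Then a minimizer of (1) over all linear maps satisfies*

$$\mathbb E\,\mathcal E_{\mathsf L}(\widehat U)\le\mathcal E_{\mathsf L}(U^*)+13B\sqrt{(n+1)/m}.$$

*Proof.* Let $\widehat{\mathcal E}_{\mathsf L}$ be the empirical loss and

$$Z=\sup_U\big\{\mathcal E_{\mathsf L}(U)-\widehat{\mathcal E}_{\mathsf L}(U)-\lambda\|U\|^2\big\}.$$

Optimality of $\widehat U$ gives $\mathbb E\,\mathcal E_{\mathsf L}(\widehat U)\le\mathcal E_{\mathsf L}(U^*)+\lambda B^2+\mathbb EZ$. Symmetrize, and use Jensen's inequality to replace the random signs by standard Gaussians $g_i$. This gives

$$
\mathbb EZ\le\mathbb E\sup_U\Big\{\frac{\sqrt{2\pi}}m\sum_ig_i\,\mathsf L(Ux_i,y_i)-\lambda\|U\|^2\Big\}.
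$$

We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Section 2.2): of two Gaussian processes with the same mean function, the one with larger mean-square increments has the larger expected supremum. With $G_i$ standard Gaussian in $\mathbb R^{n+1}$, it bounds the right side by

$$
\mathbb E\sup_U\Big\{\frac{5\sqrt{2\pi}}m\sum_i\langle G_i,Ux_i\rangle-\lambda\|U\|^2\Big\}
=\frac{50\pi}{4\lambda m^2}\,\mathbb E\Big\|\sum_iG_ix_i^\top\Big\|^2\le\frac{40(n+1)}{\lambda m}.
$$

Substituting $\lambda$ and using $2\sqrt{40}<13$ finishes the proof. ∎

**Lemma 8.** *If $m\le(\gamma_h^{-2}+\gamma_r^{-2})/16$, every learning algorithm has expected excess error at least $\frac14\min\{c,1-1/n-c\}$ on some distribution in $\mathcal P(\gamma_h,\gamma_r)$.*

*Proof.* Let $\gamma=\min\{\gamma_h,\gamma_r\}$ and $d=\lfloor1/(2\gamma^2)\rfloor$, so that $m\le d/2$. Take $x$ uniform on the points $x_i=(e_0+e_i)/\sqrt2$, $1\le i\le d$.

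If $\gamma=\gamma_r$, draw independent uniform signs $s_i$. Give $x_i$ the label $1$ when $s_i=1$, and a fresh uniform label on each draw otherwise. Take $v=\sum_is_ie_i/\sqrt d$, and let $W$ have first row $e_0$ and all other rows zero.

Otherwise, give each $x_i$ a fixed label $y_i$ drawn uniformly from $\{1,2\}$. Take $v=e_0$ and $W=\sum_ie_{y_i}e_i^\top/\sqrt d$.

In both cases, the pair is Bayes-optimal and has the required margins. At a point absent from the sample, every decision has expected excess cost at least $\frac12\min\{c,1-1/n-c\}$. At least half of the points are absent. ∎

**Lemma 9.** *Let $p$ be a polynomial whose coefficients have absolute sum at most $2$. Suppose that $|p|\le\epsilon\le1/2$ on $[s_0,1/2]$, where $0<s_0\le1/4$. Let $L=\lceil\log_2(1/\epsilon)\rceil$. If $s_0L^2\le1$, then*

$$|p(s_0)-p(-s_0)|\le C\epsilon s_0L^2$$

*for an absolute constant $C$.*

*Proof.* We use two classical facts (Rivlin, 1990). A polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ has derivative bounded by $L^2$ there. Outside that interval, it is bounded by $|T_L|$, where $T_L$ is the Chebyshev polynomial.

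Let $p_L$ be the truncation of $p$ to degree $L$. Then $|p-p_L|\le\epsilon$ on $[-1/2,1/2]$. On $[-s_0,s_0]$,

$$|(p-p_L)'|\le2\max_{j>L}j\,4^{1-j}\le2\epsilon .$$

We have $|p_L|\le2\epsilon$ on $[s_0,1/2]$, an interval of length at least $1/4$. The first fact gives $|p_L'|\le16\epsilon L^2$ there. The second gives, on $[-s_0,s_0]$,

$$|p_L'|\le16\epsilon L^2\,T_L(1+16s_0)\le16\epsilon L^2e^{L\sqrt{32s_0}}\le16e^6\epsilon L^2.$$

Integrating $p'$ over $[-s_0,s_0]$ proves the claim. ∎

## Appendix D. Proofs of the theorems

### D.1 Negative result for score-based surrogates (Theorem 2)

Below, $C$ denotes constants that depend only on $n$ and $c$ and may change between occurrences. We take $\kappa$ sufficiently small.

**The distributions.** Fix $\omega\in(0,1)$ with $(1-\omega)(1-1/n)>c$. For $j\in\mathcal Y$, define vectors in $\mathbb R^n$ by

$$
p_j=\omega e_j+\frac{1-\omega}n\mathbf 1,\qquad z_j=\frac1\omega\Big(e_j-\frac{1-\omega}n\mathbf 1\Big).
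$$

Each $p_j$ is a probability vector, and

$$
p_j(y)=p_y(j),\qquad |z_j|\le1/\omega,\qquad\sum_jp_y(j)\,z_j=e_y. \tag{3}
$$

Set

$$
q=\sqrt{n+1},\quad K=8q,\quad\sigma=6\sqrt n\,\gamma_h,\quad\tau=6\gamma_r,\quad N=\big\lceil100(\gamma_h\gamma_r)^{-4}\big\rceil .
$$

Draw a label $y$ uniformly from $\mathcal Y$ and, independently, an index $\iota$ uniformly from $\{1,\dots,N\}$. Then generate $b\in\mathbb R^2$ and $a^1,a^2\in\mathbb R^n$ by one of three equally likely procedures.

1. Set $b=(1,1)$ and $a^1=a^2=e_y$.
2. Set $b=(-1,-1)$ and draw $a^1=a^2$ uniformly from $\{\pm e_1,\dots,\pm e_n\}$.
3. Draw $b$ uniformly from the eight points $(\pm1,\pm K)$ and $(\pm K,\pm1)$, and draw $j\sim p_y$. For $k=1,2$, set $a^k=\sigma e_y$ if $b_k>0$, and $a^k=\sigma z_j$ if $b_k<0$.

Let $\mathcal D_k$ be the law of $(x^k,y)$, where

$$
x^1=\tfrac13(1,\ a^1,\ \tau b_1,\ 2\tau b_2,\ e_\iota),\qquad
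x^2=\tfrac13(1,\ a^2,\ 2\tau b_1,\ \tau b_2,\ e_\iota).
$$

These points lie in the unit ball when $\sigma\le\omega$ and $2\tau K\le1$.

Under $\mathcal D_k$, the label is determined by $a^k$ when $b_k>0$. When $b_k<0$, its conditional law is uniform or equal to some $p_j$, so abstention is strictly optimal. The Bayes rule is therefore the pair

$$Wx=\frac{a^k}{3\sqrt n},\qquad v\cdot x=\frac{\tau b_k}3 .$$

It has unit norms and margins $2\gamma_h$ and $2\gamma_r$. At every point, any other decision has excess cost at least

$$\kappa_0=\min\{c,\ (1-\omega)(1-1/n)-c\}.$$

**Types, cells and groups.** A *type* of $\mathcal D_k$ is a possible value $s=(a,b)$ of $(a^k,b)$. A *cell* is a pair $(s,y)$ with positive probability $\pi_{s,y}$. There are at most $C$ cells, each with probability at least $1/C$.

We arrange the cells into *groups*. A cell from procedure 1 or 2 is a group by itself. Cells from procedure 3 are grouped by $(b,y)$. The two distributions have the same groups with the same probabilities. By (3), they also have the same mean $\bar a$ of $a$ within each group. For a group from procedure 3, this mean is $\sigma e_y$.

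Call a sample *$m$-typical* if its indices $\iota$ are distinct and its cell counts satisfy

$$
\sum_{s,y}(m_{s,y}-m\pi_{s,y})^2\le200m. \tag{4}
$$

**Eliminating the private coordinates.** On the support of $\mathcal D_k$, a linear map into $V$ has the form

$$
Ux^k=u_\theta(a^k,b)+\xi_\iota,\qquad u_\theta(a,b)=u_0+Aa+b_1\Delta_1+b_2\Delta_2 ,
$$

where $\theta=(u_0,A,\Delta_1,\Delta_2)$. If $U$ vanishes on all other coordinates, as a minimizer does, then $\|U\|^2=9\big(\Omega_k(\theta)+\sum_\iota|\xi_\iota|^2\big)$, where

$$
\Omega_k(\theta)=|u_0|^2+\|A\|^2+\frac{|\Delta_k|^2}{\tau^2}+\frac{|\Delta_{3-k}|^2}{4\tau^2}.
$$

Divide (1) by $9\lambda$, and absorb this factor and the factor $1/m$ into the loss. Call the result $\ell$. For $u\in V$, define

$$
\psi_y(u)=\inf_{\xi\in V}\big\{\ell(u+\xi,y)+|\xi|^2\big\}-\inf_{\xi\in V}\big\{\ell(\xi,y)+|\xi|^2\big\}.
$$

This function is finite, and $\psi_y(0)=0$. For a sample $S_k$ from $\mathcal D_k$, put

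$$
F_k(\theta)=\sum_{i\in S_k}\psi_{y_i}\big(u_\theta(s_i)\big)+\Omega_k(\theta),
$$

where $s_i$ is the type of example $i$.

Suppose that the indices in $S_k$ are distinct and that $\widehat U$ minimizes (1). Then its parameter $\theta$ minimizes $F_k$. For each observed index, $\xi_\iota$ attains the first infimum in the corresponding term $\psi_{y_i}(u_\theta(s_i))$. All other $\xi_\iota$ vanish.

Call $\theta$ *correct for $\mathcal D_k$* if the score-based decision of $u_\theta(s)$ is the Bayes decision at every type $s$. In the range of sample sizes considered, a test index is unobserved with probability at least $1/2$, independently of its type. Hence an incorrect $\theta$ gives excess error at least $\kappa_0/C$.

**Lemma 10 (Transfer between the two samples).** *Let $m$ exceed a sufficiently large constant, and let $S_1,S_2$ be $m$-typical. Let $\delta$ be the sum, over groups, of the absolute differences between their group counts. Suppose that $\theta$ comes from a minimizer of (1) on $S_1$ and is correct for $\mathcal D_1$. Then $\Delta_1\ne0$ and*

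$$
F_2(\theta)-F_1(\theta)\le\Big[C\big(\sigma\sqrt m+\sigma^2m+\delta\big)-\frac9{16\tau^2}\Big]|\Delta_1|^2. \tag{5}
$$

*The constants do not depend on $\ell$. The same statement holds with the indices $1$ and $2$ exchanged.*

*Proof.* The construction is symmetric in the two indices, so it suffices to prove the first statement. Write $u_s=u_\theta(s)$. In Steps 1–3, all types, cells and counts refer to $\mathcal D_1$ and $S_1$.

*Step 1: correctness bounds every parameter by $|\Delta_1|$.* For $u\in V$, zero lies between the smallest and largest entries of $u$. Therefore

$$|u|\le q\,\big(\max_iu_i-\min_iu_i\big). \tag{6}$$

Let $\eta=|\Delta_1|+(\sigma/\omega)\|A\|$ and $w_\pm=u_0\pm K\Delta_2$. The types with $b=(1,K)$ or $b=(-1,K)$ have scores within distance $\eta$ of $w_+$. Their Bayes decisions include all $n$ labels and abstention. Correctness therefore puts every entry of $w_+$ within $2\eta$ of its largest entry.

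By (6), $|w_+|\le2q\eta$. The same argument applies to $w_-$, so

$$|u_0|\le2q\eta,\qquad|\Delta_2|\le2q\eta/K=\eta/4 .$$

The types from procedure 2 have scores $w\pm Ae_j$, where $w=u_0-\Delta_1-\Delta_2$ and $|w|\le5q\eta$. The rule abstains for both signs. Hence, for every $y\in\mathcal Y$,

$$
\big|(Ae_j)_y-(Ae_j)_{n+1}\big|\le w_{n+1}-w_y\le10q\eta .
$$

By (6), $|Ae_j|\le20q^2\eta$, and so $\|A\|\le20q^3\eta$. For small $\kappa$, we have $20q^3\sigma/\omega\le1/2$. The definition of $\eta$ then gives $\eta\le2|\Delta_1|$. Consequently,

$$
|\Delta_2|\le\tfrac12|\Delta_1|,\qquad\|A\|\le C|\Delta_1|,\qquad|u_s|\le C|\Delta_1|\ \text{ for all }s. \tag{7}
$$

If $\Delta_1=0$, all scores vanish and $\theta$ is not correct. Thus $\Delta_1\ne0$.

*Step 2: the effective loss has bounded curvature at the fitted scores.* For each cell $(s,y)$, choose one example in it, let $\xi$ be its private weight, and put $g_{s,y}=-2\xi$. For $t\in V$, define

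$$R_{s,y}(t)=\psi_y(u_s+t)-\psi_y(u_s)-\langle g_{s,y},t\rangle .$$

Using $\xi-t$ in the infimum that defines $\psi_y(u_s+t)$ gives

$$R_{s,y}(t)\le|t|^2. \tag{8}$$

Thus $F_1$ lies below a quadratic function that agrees with it at $\theta$. Since $\theta$ minimizes $F_1$, it also minimizes that quadratic. Differentiating the quadratic in $u_0$ and $A$ gives

$$
\sum_{s,y}m_{s,y}\,g_{s,y}=-2u_0,\qquad\sum_{s,y}m_{s,y}\,g_{s,y}a_s^\top=-2A, \tag{9}
$$

where $a_s$ is the $a$-component of $s$.

Now replace $u_0$ by $u_0+t$. By global optimality and (9),

$$0\le\sum_{s,y}m_{s,y}R_{s,y}(t)+|t|^2 .$$

For large $m$, (4) shows that every count is at least $m/C$ and that their total is at most $2m$. Applying (8) to all cells but one bounds the remaining term from below. Together with (8), this yields

$$|R_{s,y}(t)|\le C|t|^2\qquad\text{for every cell and every }t\in V. \tag{10}$$

*Step 3: the gradients are $O(|\Delta_1|)$.* Take two cells $(s,y)$ and $(s',y)$ with the same label. The function

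$$u\mapsto R_{s',y}(u-u_{s'})-R_{s,y}(u-u_s)$$

is affine on $V$, with gradient $g_{s,y}-g_{s',y}$. By (7) and (10), its absolute value is at most $C|\Delta_1|^2$ on the ball of radius $|\Delta_1|$ about zero. Hence $|g_{s,y}-g_{s',y}|\le C|\Delta_1|$.

Let $G$ be the matrix whose $y$-th column is $g_{s,y}$ for one fixed cell with label $y$, and let

$$M=\frac1m\sum_{s,y}m_{s,y}\,e_ya_s^\top .$$

The second identity in (9), together with (7), gives $\|GM\|\le C|\Delta_1|$. The population value of $M$ is $\frac{1+\sigma}{3n}I$. By (4), the smallest singular value of $M$ is at least $1/(6n)$ for large $m$. Therefore $\|G\|\le C|\Delta_1|$, and

$$|g_{s,y}|\le C|\Delta_1|\qquad\text{for every cell}. \tag{11}$$

*Step 4: comparison of the objectives.* Fix a group, with values $b$ and $y$ and mean $\bar a$. Let $\bar u=u_\theta(\bar a,b)$, and choose a cell $(s,y)$ of $\mathcal D_1$ in the group. Both $\bar u$ and $0$ lie within $C|\Delta_1|$ of $u_s$. Since $\psi_y(0)=0$, (10) and (11) give

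$$|\psi_y(\bar u)|\le C|\Delta_1|^2. \tag{12}$$

Every value of $a$ in the group, under either distribution, lies within $C\sigma$ of $a_s$. So does $\bar a$. Expanding about $u_s$ by (10), and using (7), gives

$$
\big|\psi_y(u_\theta(a,b))-\psi_y(\bar u)-\langle g_{s,y},A(a-\bar a)\rangle\big|\le C\sigma^2|\Delta_1|^2 .
$$

Within the group, $a-\bar a$ has mean zero under both distributions. By (4), its sum over the group's examples has norm at most $C\sigma\sqrt m$ in either sample.

Let $m^{(k)}$ be the group's count in $S_k$. By (7) and (11), the group contributes $m^{(k)}\psi_y(\bar u)$ to $F_k(\theta)$, up to an error of at most

$$C\big(\sigma\sqrt m+\sigma^2m\big)|\Delta_1|^2 .$$

Summing over groups and using (12) bounds the difference between the loss terms by $C(\sigma\sqrt m+\sigma^2m+\delta)|\Delta_1|^2$. Finally, (7) gives

$$
\Omega_2(\theta)-\Omega_1(\theta)=-\frac3{4\tau^2}\big(|\Delta_1|^2-|\Delta_2|^2\big)\le-\frac9{16\tau^2}|\Delta_1|^2 .
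$$

Adding the two bounds proves (5). ∎

If the bracket in (5) is negative, minimizers $\theta^1$ on $S_1$ and $\theta^2$ on $S_2$ cannot both be correct. Otherwise,

$$
F_2(\theta^2)\le F_2(\theta^1)<F_1(\theta^1)\le F_1(\theta^2)<F_2(\theta^2). \tag{13}
$$

**Proof of part (a).** For sample sizes below the constant in Lemma 10, the claim follows from Lemma 8 when $\kappa$ is small.

For larger $m$, generate $S_1$ and $S_2$ jointly from $m$ independent draws of $(x^1,x^2,y)$. Their group counts coincide, so $\delta=0$. An index is repeated with probability at most $m^2/(2N)\le1/200$. The left side of (4) has expectation at most $m$ for each sample. By Markov's inequality, both samples are typical with probability at least $0.98$.

The assumption on $m$ gives $\sigma^2\tau^2m\le C\kappa$, and hence also $\tau^2\sigma\sqrt m\le C\sqrt\kappa$. The bracket in (5) is therefore negative for small $\kappa$. By (13), at least one of the learner's two outputs is incorrect whenever both samples are typical. Its expected excess errors on $\mathcal D_1$ and $\mathcal D_2$ thus sum to at least $0.98\,\kappa_0/C$, which proves (a).

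**Proof of part (b).** Place $\mathcal D_1$ and $\mathcal D_2$ in orthogonal subspaces, and let $\mathcal D$ be their equal mixture. Adding their Bayes pairs and dividing by $\sqrt2$ shows that $\mathcal D\in\mathcal P(\gamma_h,\gamma_r)$.

A sample of size $m$ splits into $S_1$ and $S_2$. Each cell count is binomial with mean $(m/2)\pi_{s,y}$. As in part (a), both subsamples are $(m/2)$-typical with probability at least $0.98$. This event does not involve $\mathsf L$ or $\lambda$, and on it $\delta\le C\sqrt m$.

For any $\mathsf L$ and $\lambda$, the objective (1) separates over the two subspaces, with the same rescaled loss $\ell$ in both. The assumption on $m$ gives $\sigma^2\tau^2m\le C\kappa$ and $\tau^2\sqrt m\le C\sqrt\kappa$, so the bracket in (5) is again negative. By (13), every minimizer is incorrect on at least one component of the mixture. Its excess error is at least $\kappa_0/C$, which proves (b). ∎

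### D.2 Learning guarantees (Theorems 3 and 4)

Each of $\mathsf L_{\rm pr}$ and $\mathsf L_{\rm sc}$ takes values in $[0,2]$ and bounds the cost of its decision rule from above. Changes $\delta h$ and $\delta r$ alter (2) by at most $\sqrt2|\delta h|+2|\delta r|$. The map $u\mapsto\max_{y\in\mathcal Y}u_y-u_{n+1}$ is $\sqrt2$-Lipschitz. Both losses are therefore $5$-Lipschitz.

By Lemma 7, it suffices to find a map of norm at most $B$ whose expected surrogate loss is $\mathcal E^*$. Let $(W,v)$ be the Bayes pair.

For Theorem 4, take

$$U^*x=\Big(\frac{Wx}{\gamma_h},\ \frac{v\cdot x}{\gamma_r}\Big).$$

Its squared norm is at most $\gamma_h^{-2}+\gamma_r^{-2}$. Almost surely, its rejector has absolute value at least $1$, and its predictor has margin at least $1$ on accepted points. Hence (2) equals the cost of the Bayes rule.

For Theorem 3, take

$$U^*x=\Big(\frac{Wx}{\gamma_h},\ -\frac{2\,v\cdot x}{\gamma_h\gamma_r}\Big).$$

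Its squared norm is at most $5(\gamma_h\gamma_r)^{-2}$. The class scores have absolute value at most $1/\gamma_h$. Thus $\max_{y\in\mathcal Y}u_y-u_{n+1}$ has the sign of $v\cdot x$ and absolute value at least $1$. Again the surrogate equals the cost of the Bayes rule. Since $\mathsf L_{\rm sc}$ is shift-invariant, minimizing over all maps is equivalent to minimizing over maps into $V_0$. ∎

### D.3 Optimal score-based margin (Theorem 6)

**Upper bound.** Suppose that $\phi$ achieves margin $\mu>0$. Score differences are bounded by $2$, so $\mu\le2$.

For $w,w',z,z'\in\{-1,1\}^D$, define the input $x=(z,z')/\sqrt{2D}$ and the pair

$$
W_1=\frac{(w,0)}{\sqrt{2D}},\qquad W_2=-W_1,\qquad v=\frac{(0,w')}{\sqrt D},
$$

where $W_y$ is the $y$-th row of $W$ and the remaining rows are zero. Let $U_y(w,w')$ be the rows of the map associated with this pair.

Draw $w$ and $w'$ uniformly. Obtain $z$ and $z'$ from them by independent sign flips, with $\mathbb E[z_i\mid w]=sw_i$ and $\mathbb E[z_i'\mid w']=tw_i'$. Fourier expansion on the cube gives

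$$
f_y(s,t):=\mathbb E\big\langle U_y(w,w'),\phi(x)\big\rangle=\sum_{S,T\subseteq[D]}s^{|S|}t^{|T|}\big\langle\widehat U_y(S,T),\widehat\phi(S,T)\big\rangle ,
$$

where hats now denote Fourier coefficients. By Cauchy–Schwarz and Parseval, the coefficients of $f_y$ have absolute sum at most $1$.

Set $s_0=3\gamma_h$ and $t_0=2\gamma_r$. The variables $W_1\cdot x$ and $v\cdot x$ have means $s/2$ and $t/\sqrt2$, and variances at most $1/D$. Choose $D$ so large that the following holds whenever $s_0\le|s|\le1$ and $t=\pm t_0$. With probability at least $1-\mu/8$, the pair has margins at $x$ and makes the decision indicated by the signs of $s$ and $t$.

The averaged score of that decision then exceeds every other averaged score by at least

$$\mu(1-\mu/8)-2\mu/8\ge\mu/2 .$$

Let $P=f_1-f_{n+1}$ and $Q=f_2-f_{n+1}$. The coefficient bound gives

$$|P(s,t_0)-P(s,-t_0)|\le4t_0=8\gamma_r .$$

For $s\in[s_0,1]$, we have $P(s,t_0)\ge\mu/2$ and $P(s,-t_0)\le0$. Therefore

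$$\mu/2\le P(s,t_0)\le8\gamma_r\qquad(s_0\le s\le1).$$

The same inequalities hold for $Q(-s,t_0)$. In particular, $\mu\le16\gamma_r$.

Class $1$ wins at $(s_0,t_0)$ and class $2$ wins at $(-s_0,t_0)$. Adding the two gaps gives

$$
\mu\le\big[P(s_0,t_0)-P(-s_0,t_0)\big]+\big[Q(-s_0,t_0)-Q(s_0,t_0)\big].
$$

Let $\epsilon=8\gamma_r$ and $L=\lceil\log_2(1/\epsilon)\rceil$. If $s_0L^2\le1$, apply Lemma 9 to $s\mapsto P(s,t_0)$ and $s\mapsto Q(-s,t_0)$ to obtain $\mu\le C\gamma_r\gamma_hL^2$. If $s_0L^2>1$, the same inequality follows from $\mu\le16\gamma_r$. Together, the two bounds on $\mu$ prove the upper bound.

**Lower bound.** Take

$$\phi(x)=\bigoplus_{j\ge0}2^{-(j+1)/2}x^{\otimes j},$$

which has norm at most $1$. For $|w|\le1$, the function $\sum_j\alpha_j(w\cdot x)^j$ is a linear functional of $\phi(x)$ with norm at most $\sum_j|\alpha_j|2^{(j+1)/2}$.

Let $k=\lfloor\log(1/\gamma_r)/\log72\rfloor\ge1$, and define the polynomials

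$$
J(s)=\Big(\frac{1-T_k(1-2s)}{2k^2s}\Big)^2,\qquad\chi(s)=k^2\int_0^sJ(t)\,dt .
$$

Since $|T_k|\le1$ and $|T_k'|\le k^2$ on $[-1,1]$, we have $J(s)\le\min\{1,(k^2s)^{-2}\}$ on $(0,1]$. Since $T_k(1+t)\ge1+k^2t$ for $t\ge0$, we have $J(s)\ge1$ for $s\le0$. Thus $\chi$ is non-decreasing, and

$$0\le\chi(s)\le2,\qquad\chi(-s)\le-k^2s\qquad(0\le s\le1). \tag{14}$$

The coefficients of $T_k(1-2s)$ alternate in sign, so their absolute sum is $T_k(3)\le6^k$. Hence $\chi$ has degree $2k-1$ and absolute coefficient sum at most $36^k$. For $|w|\le1$, the function $\chi(w\cdot x)$ therefore has norm at most $72^k\le1/\gamma_r$.

Given a pair $(W,v)$, define

$$
u_y(x)=\sum_{j\in\mathcal Y\setminus\{y\}}\chi\Big(\frac{(W_y-W_j)\cdot x}2\Big)\quad(y\in\mathcal Y),\qquad u_{n+1}(x)=-(2n+1)\frac{v\cdot x}{\gamma_r}.
$$

The total norm of these scores is at most $C/\gamma_r$. Consider a point at which the pair has margins.

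If the pair abstains, then $u_{n+1}\ge2n+1$, while every class score is at most $2n$.

If the pair predicts $y^*$, then $u_{y^*}\ge0$ and $u_{n+1}\le-1$. For any other class $y$, let $s=(W_{y^*}-W_y)\cdot x/2\ge\gamma_h/2$. By monotonicity, each term with $j\notin\{y,y^*\}$ is at least as large in $u_{y^*}$ as in $u_y$. Then (14) gives

$$u_{y^*}-u_y\ge\chi(s)-\chi(-s)\ge k^2\gamma_h/2 .$$

After normalization, the margin is at least $\gamma_r\min\{1,k^2\gamma_h\}/C$. Since $k=\Theta(\log(1/\gamma_r))$, this proves the lower bound. ∎
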